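# Optimal dynamic treatment regimes for survival outcomes with many stages: minimax rates and the limits of positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many patients are needed to learn a dynamic treatment regime from censored survival data when the number $K$ of stages is large. The disease state may be hidden, and we assume no mixing, smoothness or Markov property of the observed history. The governing quantity is the total influence $\Lambda\le K$ of treatment on the state transitions. It stays bounded as visits become more frequent if treatment acts through bounded hazards or drifts. We propose an estimator that weights treatments by their probability given both earlier and later treatments. If these probabilities are bounded below, the logarithm of the minimax sample size is of order $\Lambda\log(eK/\Lambda)$, so polynomially many patients suffice for bounded $\Lambda$. We also find exact minimax exponents. Ordinary positivity is not enough: with $\Lambda=1$, no censoring, and known propensities between $0.49$ and $0.51$, every method can require $\exp(cK/\log^2K)$ patients.

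## 1 Introduction

The treatment of a chronic disease is reconsidered at each visit, and a study lasting several years may record dozens of decisions per patient. A dynamic treatment regime specifies these decisions as functions of the accumulating record (Murphy, 2003). When the outcome is survival, the regime must be learned from trajectories that end at random times through failure or dropout.

Cho et al. (2023), building on Goldberg and Kosorok (2012), gave an estimator that accommodates random visit times, history-dependent censoring and any finite number of stages. Their theory holds $K$ fixed. It covers trials and observational studies alike through sequential ignorability and positivity. They also point out that their approach organizes the disease by stage rather than by calendar time. Two questions follow. If more visits are placed within the same follow-up period, how fast must the sample grow? And do the usual causal assumptions still put an observational study on the same footing as a trial?

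The difficulty is that only an exponentially small fraction of patients follow a given regime throughout. Inverse probability weighting therefore needs exponentially many patients. This can be avoided if the observed state is Markov (Kallus and Uehara, 2020), if a hidden state mixes (Hu and Wager, 2023), or if observations are sufficiently informative proxies for it (Uehara et al., 2023). These conditions are hard to justify for a progressive disease with unmeasured, irreversible damage.

Another line of work expands the value of a policy around the policy that generated the data. Tang et al. (2020) obtained a series that converges for nearby policies. Farias et al. (2022, 2023) assumed that treatment changes each transition by at most $\lambda$ in total variation. Their finite-horizon remainder bound at order $J$ is proportional to $(K\lambda)^{J+1}$, which decreases only if $K\lambda<1$. Johari et al. (2025) and Lai and Wager (2026) studied first-order effects without requiring the state to be observed. Related low-order weights appear in network experiments (Cortez-Rodriguez et al., 2023). On the negative side, Jajoo (2026) proved exponential hardness under history-dependent assignment, in a model where a single action can reset the hidden state. Table 1 compares some of these results.

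| Work | Disease process | Guarantee as the horizon grows |
|---|---|---|
| This paper | hidden, total influence $\Lambda$ | minimax bounds for $1\le\Lambda\le K$ |
| Cho et al. (2023) | Lipschitz in the history | $K$ is fixed |
| Inverse weighting | unrestricted | exponential sample size |
| Kallus and Uehara (2020) | observed, Markov | polynomial under state overlap |
| Hu and Wager (2023) | hidden, mixing | rates for long-run averages |
| Farias et al. (2023) | hidden, influence $\lambda$ per stage | bias vanishes with $J$ if $K\lambda<1$ |

*Table 1. Assumptions and guarantees of the present and earlier results.*

We answer both questions in terms of the total influence $\Lambda$ and a condition that we call two-sided positivity. There are three main results.

1. Under two-sided positivity, the logarithm of the sample size needed for a fixed small regret is of order $\Lambda\log(eK/\Lambda)$, for a regime class of fixed size. Treatment and censoring may depend on the history, and their laws may be estimated.
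2. For fixed $\Lambda$ and $K=(\log n)^\gamma$ with $\gamma>1$, we find the exact minimax exponent. Observational studies in which physicians remember finitely many past treatments have the same exponent as trials. General two-sided positivity gives a strictly smaller one.
3. Under ordinary positivity alone, the worst-case sample size is $\exp(K^{1-o(1)})$, even for $\Lambda=1$. Feedback from past treatments can thus make a polynomial problem almost exponential without any confounding.

Section 2 describes the data and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary material.

## 2 The method

### 2.1 Data setup and notation

Each of $n$ independent patients is followed until time $\tau$, through at most $K$ stages. At the start of stage $k$, the patient has a state $\xi_k$ in a standard Borel space and receives a treatment $A_k$ from a finite set. The next state is drawn from $P_k(\cdot\mid\xi_k,A_k)$. We call these unknown kernels, together with the law $P_0$ of $\xi_1$, the *disease process*. The state can contain frailties and the entire past, so this form is no restriction.

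We see only a record $Z_k$, which is a function of $\xi_k$. It contains the new covariates, the length $V_{k-1}$ of the preceding stage, and whether that stage ended in failure. Bars denote sequences. The full record $\bar Z=(Z_1,\dots,Z_{K+1})$ determines $1(T>t)$ for $t\le\tau$, where $T$ is the failure time. After failure or time $\tau$, the remaining stages have length zero, and the analyst fills in uniformly drawn dummy treatments that have no effect.

The history is $H_k=(\bar Z_k,\bar A_{k-1})$. The propensity $e_k(a\mid H_k)$ is taken to be specified for all values of its arguments. The censoring time $C_k$ is measured from the start of stage $k$, and $G_k(t\mid H_k,A_k)$ is the conditional probability that $C_k\ge t$. Observation stops during the first stage with $C_k<V_k$. Let $\delta$ indicate that this never happens, and put
$$G=\prod_{k=1}^K G_k(V_k\mid H_k,A_k).$$
We call the collection $(e_k,G_k)_{k\le K}$ the *mechanism*.

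A regime $\pi$ maps histories to treatments. By substituting its own earlier recommendations, we write its $k$th decision as $\pi_k(\bar Z_k)$. Let $S^\pi$ be the survival curve when everyone follows $\pi$. The value $\mathcal V(\pi)=\phi(S^\pi)$ uses either
$$\phi(S)=\tau^{-1}\int_0^\tau S(t)\,dt\qquad\text{or}\qquad\phi(S)=S(t_0),\quad 0<t_0\le\tau .$$
Let $\Pi$ be a class of at most $2^D$ regimes, where $D\ge1$ is an integer. An example is any family of trees or linear rules described by $D$ bits. The *regret* of $\hat\pi$ is $\max_{\pi\in\Pi}\mathcal V(\pi)-\mathcal V(\hat\pi)$.

### 2.2 Overview of the method

For each fixed record $\bar z$,
$$Q(\bar a\mid\bar z)=\prod_{k=1}^K e_k(a_k\mid\bar z_k,\bar a_{k-1})$$
is a probability distribution on treatment sequences. It is generally not the conditional law of $\bar A$ given $\bar Z$, because it omits the effect of treatment on the record. For $U\subseteq\{1,\dots,K\}$, let $Q(a_U\mid a_{-U};\bar z)$ be the conditional probability, under this distribution, of the treatments in $U$ given all the others. Define the *two-sided weight*
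$$w_U^\pi=\frac{1\{A_k=\pi_k(\bar Z_k)\text{ for all }k\in U\}}{Q(A_U\mid A_{-U};\bar Z)} .$$

This weight represents an experiment in which the physician prescribes as usual, but the prescriptions at stages in $U$ are replaced by those of $\pi$ without the physician's knowledge. The replacement then affects later prescriptions only through the patient's record.

Replacing each prescription independently with probability $\theta$ corresponds to the weight
$$w^\pi(\theta)=\sum_U\theta^{|U|}(1-\theta)^{K-|U|}w^\pi_U=\sum_{j=0}^K\omega^\pi_j\theta^j .\tag{1}$$
The usual inverse probability weight is $w^\pi(1)$. We keep only the terms of degree at most $J$:
$$W_J^\pi=\sum_{j=0}^J\omega_j^\pi,\qquad
\hat S^\pi(t)=\mathbb P_n\Big\{\frac{\delta}{G}\,W^\pi_J\,1(T>t)\Big\},\tag{2}$$
where $\mathbb P_n$ averages over the evaluation sample.

**Algorithm 1.** The input is the data, $\Pi$, $J$ and a finite list of candidate mechanisms.

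1. Select a mechanism by maximum likelihood on half of the sample.
2. Compute (2) on the other half with that mechanism, and clip the result to $[0,1]$.
3. Return a maximizer $\hat\pi$ of $\phi(\hat S^\pi)$ over $\Pi$.

Step 1 needs no model for the disease, since the likelihood factorizes into a mechanism part and a disease part. If the propensities do not involve past treatments, then $w^\pi(\theta)=\prod_k[1+\theta\{1(A_k=\pi_k)/e_k-1\}]$, and (2) is an expansion of the kind used by Tang et al. (2020) and Farias et al. (2023). The two-sided weights are what make the expansion valid under feedback.

## 3 Theoretical properties

### 3.1 Convergence properties of the estimator

**Assumption 1 (Sequential ignorability and conditionally independent censoring).** Given $(\bar\xi_k,\bar A_{k-1})$, treatment $A_k$ has law $e_k(\cdot\mid H_k)$. Given the whole uncensored trajectory and no earlier censoring, $C_k$ has the law specified by $G_k(\cdot\mid H_k,A_k)$. Moreover, $G\ge c_1>0$.

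For probability measures $P,P'$ and $q\in[1,2]$, define
$$\Delta_q(P,P')=\int|u|^q\,dm,\qquad m=\frac{P+P'}2,\qquad u=\frac{d(P'-P)}{d(P+P')}.$$
Thus $\Delta_q\le1$, $\Delta_1$ is the total variation distance, and $\Delta_2\le\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Assumption 2 (Total influence).** For some $q\in[1,2]$ and $1\le\Lambda\le K$, almost surely under every fixed treatment sequence,
$$\sum_{k=1}^K\max_{a,a'}\Delta_q\{P_k(\cdot\mid\xi_k,a),P_k(\cdot\mid\xi_k,a')\}\le\Lambda .$$

Every disease process satisfies Assumption 2 with $\Lambda=K$. Much smaller values arise when the disease evolves in calendar time. Suppose that no stage lasts longer than $h=O(\tau/K)$.

* Let the disease be a marked point process whose intensities depend on its whole past and on the current treatment. If changing that treatment changes the intensities by at most $\lambda$ in total, coupling gives $\Delta_1\le\lambda h$.
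* Let the disease be a diffusion with diffusion matrix $\sigma$, whose drifts under any two treatments satisfy $|\sigma^{-1}(\mu_a-\mu_{a'})|^2\le\lambda$. Girsanov's theorem gives $\Delta_2\le\lambda h/2$. Adding events as above preserves $\Delta_2=O(\lambda h)$, by the triangle inequality for the Hellinger distance.

In both cases $\Lambda=O(1+\lambda\tau)$, whatever the number of visits. Events may be unobserved and their effects permanent.

The usual positivity condition is $e_k\ge L$. We consider two stronger conditions.

**Assumption 3 (Finite treatment memory).** We have $e_k\ge L$, and $e_k$ depends on past treatments only through the last $r$ of them. Its dependence on $\bar Z_k$ is unrestricted.

**Assumption 4 (Two-sided positivity).** For all $k$, $\bar a$ and $\bar z$, we have $Q(\bar a\mid\bar z)>0$ and $Q(a_k\mid a_{-k};\bar z)\ge L$.

Assumption 3 implies Assumption 4 with $L^{r+1}$ in place of $L$, because at most $r+1$ factors of $Q$ involve $a_k$. Assumption 4 implies $e_k\ge L$, by averaging over later treatments. As a condition on a random sequence, Assumption 4 is a uniform version of the finite-energy property of percolation theory (Newman and Schulman, 1981). Ordinary positivity is the condition of Santha and Vazirani (1986).

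Put $\kappa=1$ under Assumption 3 and $\kappa=2$ under Assumption 4.

**Theorem 1 (Non-asymptotic upper bound).** *Suppose Assumptions 1 and 2 hold, together with Assumption 3 or 4. Let the candidate list contain the true mechanism and have at most $2^D$ members, all satisfying these conditions. If $n\ge2$, and $J=K$ or $144\Lambda\le J<K$, then*
$$E\max_{\pi\in\Pi}\sup_{t\le\tau}|\hat S^\pi(t)-S^\pi(t)|\le 1(J<K)\Big(\frac{100\Lambda}{J}\Big)^{J/q}+\Big\{\Big(\frac{CK}{J}\Big)^{\kappa J}\frac Dn\Big\}^{1/2},$$
*where $C$ depends only on $L$, $c_1$ and, under Assumption 3, $r$. The expected regret of $\hat\pi$ is at most twice this bound.*

The bound does not involve the dimension of the state or of the record.

### 3.2 Minimax rates for dynamic treatment regimes

From now on, fix $0<L<1/2$. The lower bounds use two treatments, a known mechanism and no censoring. They hold for either criterion $\phi$, and the procedure may return a regime outside $\Pi$.

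**Theorem 2 (Lower bound).** *Let $j\le K$ be odd. Under each of Assumptions 3 and 4, there are a mechanism and a class of $2^D$ regimes such that every procedure has expected regret at least*
$$\frac1{200}\min\Big[\Big(1\wedge\frac\Lambda j\Big)^{j/q},\ \Big\{\Big(\frac{cK}{j}\Big)^{\kappa j}\frac Dn\Big\}^{1/2}\Big]\tag{3}$$
*for some disease process satisfying Assumption 2. Here $c>0$ depends only on $L$.*

*If $\Pi$ consists of all fixed treatment sequences, then (3) with $\kappa$ and $D$ replaced by $1$ also holds for every experiment that assigns treatments adaptively across patients.*

For a given class and candidate list, the minimax regret is the smallest worst-case expected regret that a procedure can achieve. Let $\mathcal R_n$ be its supremum over classes and lists of size at most $2^D$. Let $n^*(\varepsilon)$ be the least $n$ with $\mathcal R_n\le\varepsilon$.

**Corollary 1 (Minimax sample size).** *Under Assumptions 1, 2 and either 3 or 4, put*
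$$\ell=\log(1/\varepsilon),\qquad j_\varepsilon=\min\Big\{K,\ \Lambda+\frac{\ell}{\log(e+\ell/\Lambda)}\Big\}.$$
*For all $\varepsilon\le\varepsilon_0$,*
$$\log\{n^*(\varepsilon)/D\}\asymp\ell+j_\varepsilon\log(eK/j_\varepsilon),$$
*where $\varepsilon_0$ and the implied constants depend only on $L,r,c_1$.*

For fixed $\varepsilon$, the right side is of order $\Lambda\log(eK/\Lambda)$. The sample size is therefore exponential in $K$ when $\Lambda\asymp K$, and polynomial when $\Lambda$ is bounded.

**Corollary 2 (Exact exponents).** *Under the same assumptions, fix $\Lambda$ and $q$. Let $K=(\log n)^{\gamma+o(1)}$ with $\gamma>1$, and let $D=n^{o(1)}$. Then*
$$\mathcal R_n=n^{-1/\{2+q\kappa(\gamma-1)\}+o(1)} .$$

For $q=1$, the exponent is $1/(1+\gamma)$ under finite memory and $1/(2\gamma)$ under two-sided positivity. By the last part of Theorem 2, no adaptive trial improves on the exponent attained by fair coin tosses for learning the best treatment sequence.

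### 3.3 Failure of ordinary positivity

**Theorem 3 (Nearly exponential lower bound).** *For every $L<1/2$ there are $c>0$ and $K_0$ with the following property. For $K\ge K_0$, there are a known mechanism satisfying Assumption 1, with $L\le e_k\le1-L$ and no censoring, and a class of $2^D$ regimes such that, whenever*
$$n\le D\exp(cK/\log^2K),$$
*every procedure has expected regret at least $1/3200$ for some disease process satisfying Assumption 2 with $\Lambda=1$ and every $q\in[1,2]$.*

For $D=1$, there are no covariates, and the task is to choose between always treating and never treating. With fair coin tosses, Theorem 1 solves this task for the same disease processes with polynomially many patients. In the setting of Corollary 2, ordinary positivity admits no uniformly consistent procedure.

Inverse probability weighting needs only $O(DL^{-K})$ patients for a fixed regret when the mechanism is known. The exponent in Theorem 3 is therefore sharp up to the factor $\log^2K$.

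In the construction, the physician uses each block of visits to cancel the remaining effect of all earlier blocks. The required correction is written into the treatments with an error-correcting code, so that it survives the randomness imposed by positivity. The disease reads the code only on rare events, but the corrections shrink quickly enough for this to suffice. Repeatedly transmitting a rescaled residual is an idea from feedback communication (Schalkwijk and Kailath, 1966).

## 4 Discussion

For fixed $K$, ordinary and two-sided positivity are equivalent up to the value of $L$, so a theory with a fixed number of stages cannot distinguish them. With many stages, they lead to polynomial and nearly exponential worst-case sample sizes, with the advantage going to two-sided positivity. That condition involves only the propensities and can be examined in a fitted treatment model.

The results have several limits. The constants are not optimized, and we make no claim about performance at practical sample sizes. The mechanism must belong to a known list. Algorithm 1 searches over $\Pi$, and we do not claim that this search is efficient. The mechanism in Theorem 3 shows what the usual assumptions permit and is not a model of clinical practice. Whether its factor $\log^2K$ can be removed remains open.

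## Supplementary material

The total variation norm $\|\cdot\|$ of a complex measure is normalized so that probability measures have norm one. Constants $c,C$ may change from line to line.

### S1 The bias

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $Q>0$. Let $y$ be a function of $\bar Z$ with $|y|\le1$, and let $E^\pi$ denote expectation under $\pi$. Then $E(yW^\pi_K)=E^\pi y$, and for $144\Lambda\le J<K$,*
$$|E(yW_J^\pi)-E^\pi y|\le(100\Lambda/J)^{J/q}.$$

*Proof.* The uncensored trajectory has law
$$Q(\bar a\mid\bar z)\,P_0(d\xi_1)\prod_kP_k(d\xi_{k+1}\mid\xi_k,a_k).$$
By definition,
$$Q(\bar a\mid\bar z)\,w_U^\pi=1(a_U=\pi_U)\sum_{b_U}Q(b_U,a_{-U}\mid\bar z).$$
Summing over $a_U$ and renaming $a_{-U}$ as $b_{-U}$ gives
$$E(yw_U^\pi)=\sum_{\bar b}\int y\,Q(\bar b\mid\bar z)P_0(d\xi_1)\prod_{k\in U}P_k(d\xi_{k+1}\mid\xi_k,\pi_k)\prod_{k\notin U}P_k(d\xi_{k+1}\mid\xi_k,b_k).$$
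Hence, for complex $\theta$, the polynomial $v(\theta)=E\{yw^\pi(\theta)\}$ equals
$$v(\theta)=\sum_{\bar b}\int y\,P_0(d\xi_1)\prod_ke_k(b_k\mid\bar z_k,\bar b_{k-1})\,M_k(d\xi_{k+1}),\tag{4}$$
where $M_k=(1-\theta)P_k(\cdot\mid\xi_k,b_k)+\theta P_k(\cdot\mid\xi_k,\pi_k)$. At $\theta=1$ the propensities sum to one, so $v(1)=E^\pi y$.

For every complex $x$,
$$|1+x|\le1+\operatorname{Re}x+2|x|^q .$$
For $|x|\ge1$ this follows from the triangle inequality. For $|x|\le1$ it follows from $|1+x|\le1+\operatorname{Re}x+|x|^2/2$.

Let $m,u$ be as in the definition of $\Delta_q$ for the two kernels in $M_k$. Then $dM_k=\{1+(2\theta-1)u\}\,dm$ and $\int u\,dm=0$. For $|\theta|\ge1$ we obtain
$$1\le\|M_k\|\le1+2|2\theta-1|^q\Delta_q\le\exp(18|\theta|^q\Delta_q).$$
By (4), $|v(\theta)|$ is at most the expectation of $\prod_k\|M_k\|$ under the process with propensities $e_k$ and probability kernels $|M_k|/\|M_k\|$. The law of its state path is absolutely continuous with respect to the sum of the path laws under fixed treatment sequences. Assumption 2 therefore gives
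$$|v(\theta)|\le\exp(18\Lambda|\theta|^q)\qquad(|\theta|\ge1).$$

Take $R=\{J/(18q\Lambda)\}^{1/q}$, which is at least $2$. The coefficients of $v$ are $E(y\omega^\pi_j)$, so Cauchy's estimate yields
$$\sum_{j>J}|E(y\omega_j^\pi)|\le e^{18\Lambda R^q}R^{-J}=(18qe\Lambda/J)^{J/q}.$$
Since $18qe<100$, the lemma follows. ∎

### S2 The size of the weights

**Lemma 2.** *Under Assumption 1 and either Assumption 3 or 4, there is $C\ge1$, depending only on $L,r$, such that $B=(CK/J)^J$ satisfies*
$$|W^\pi_J|\le B,\qquad E(W_J^\pi)^2\le B^\kappa\qquad(1\le J\le K).$$

*Proof.* Under Assumption 4, the conditional probability of one coordinate given any set of other coordinates is at least $L$, by averaging. The chain rule gives $0\le w_U^\pi\le L^{-|U|}$. From (1),
$$|\omega_j^\pi|\le\sum_{i\le j}\binom Ki\binom{K-i}{j-i}L^{-i}=\binom Kj(1+L^{-1})^j .$$
Since $\sum_{j\le J}\binom Kj\le(eK/J)^J$, we have $|W_J^\pi|\le\{2eK/(LJ)\}^J$. This proves the lemma for $\kappa=2$. With $L^{r+1}$ in place of $L$, it also proves the first claim for $\kappa=1$.

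Now suppose Assumption 3 holds, with $r\ge1$ without loss of generality. We write $w^\pi(\theta)$ as a product of factors with conditional mean one. Fix $\bar z,\bar a$, and define the complex measure
$$\mu_k(\bar b_k)=\prod_{l\le k}e_l(b_l\mid\bar z_l,\bar b_{l-1})\{(1-\theta)1(b_l=a_l)+\theta1(a_l=\pi_l)\}.\tag{5}$$
Let $Q_k^\theta$ be its total mass, with $Q_0^\theta=1$. This mass depends only on $(\bar z_k,\bar a_k)$, and its sum over $a_k$ is $Q^\theta_{k-1}$. Expanding the product shows that $Q_K^\theta=Q(\bar a\mid\bar z)w^\pi(\theta)$.

Let $\nu_k$ be the marginal of $\mu_k/Q_k^\theta$ on the last $\min(k,r)$ coordinates. Let $\iota_k$ be the point mass at the corresponding coordinates of $\bar a$. Put $C_0=16(2/L)^r$ and $\theta_0=L^r/(2C_0)$. We claim that for $|\theta|\le\theta_0$,
$$Q_k^\theta\ne0,\qquad\|\nu_k-\iota_k\|\le C_0|\theta|.\tag{6}$$

This is trivial for $k=0$. For $k\ge1$, assume it at $k'=\max(k-r,0)$. By finite memory, the marginal of $\mu_k/Q_{k'}^\theta$ on coordinates $k'+1,\dots,k$ is obtained by starting from $\nu_{k'}$, applying the propensities, and multiplying by the corresponding braces in (5).

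The product of those braces differs from $\prod_l1(b_l=a_l)$ by at most $(1+|\theta|)^r-1\le2^r|\theta|$. Since $\|\nu_{k'}\|\le2$, the marginal has the form $x\iota_k+\zeta$, where
$$\|\zeta\|\le2^{r+1}|\theta|\le L^r/4 .$$
Here $x$ is the $\nu_{k'}$-integral of the conditional probability of $(a_{k'+1},\dots,a_k)$. Thus $|x|\ge L^r-C_0\theta_0=L^r/2$. The total mass has modulus at least $L^r/4$, and normalizing gives $\|\nu_k-\iota_k\|\le8L^{-r}\|\zeta\|\le C_0|\theta|$. This proves (6).

It follows that
$$\frac{Q_k^\theta}{Q_{k-1}^\theta}=(1-\theta)\int e_k(a_k\mid\bar z_k,\cdot)\,d\nu_{k-1}+\theta1(a_k=\pi_k)$$
is within $3C_0|\theta|$ of $e_k(a_k\mid\bar z_k,\bar a_{k-1})$. Along the patient's trajectory, put $\chi_k=Q_k^\theta/\{Q_{k-1}^\theta e_k(A_k\mid H_k)\}$. Then
$$w^\pi(\theta)=\prod_k\chi_k,\qquad E(\chi_k\mid H_k)=1,\qquad|\chi_k-1|\le C|\theta|.$$
Successive conditioning gives $E|w^\pi(\theta)|^2\le\exp(CK|\theta|^2)$. Parseval's identity on the circle $|\theta|^2=\theta_0^2J/K\le1$ now gives
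$$\sum_{j\le J}E(\omega_j^\pi)^2\le\{K/(\theta_0^2J)\}^Je^{CJ}.$$
The Cauchy–Schwarz inequality and $J+1\le2^J$ complete the proof. ∎

### S3 Proof of Theorem 1

Let $p$ be the density of one observation. Let $\hat p$ be the density under the true disease process and the selected mechanism, and put $h^2=\int(\sqrt p-\sqrt{\hat p})^2$.

Consider a candidate at squared distance $x$ from the truth. By Markov's inequality for the square root of the likelihood ratio, its likelihood is at least the true one with probability at most $(1-x/2)^{\lfloor n/2\rfloor}$. A union bound and integration give $Eh^2\le CD/n$.

Condition on the first half of the sample. Let $F^\pi=\delta W_J^\pi/G$, computed with the selected mechanism. Under $\hat p$, the factor $\delta/G$ has conditional mean one given the uncensored trajectory. Hence Lemma 1 bounds $|E_{\hat p}\{F^\pi1(T>t)\}-S^\pi(t)|$ by the first term in the theorem. Lemma 2 gives $|F^\pi|\le B/c_1$ and $E_{\hat p}(F^\pi)^2\le B^\kappa/c_1$.

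We transfer these bounds to $p$ using
$$p-\hat p=(\sqrt p-\sqrt{\hat p})^2+2\sqrt{\hat p}\,(\sqrt p-\sqrt{\hat p}),\qquad p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2 .$$
They imply
$$|(E_p-E_{\hat p})F^\pi1(T>t)|\le C(Bh^2+B^{\kappa/2}h),\qquad E_p(F^\pi)^2\le s^2:=C(B^\kappa+B^2h^2).$$

For the sampling error, symmetrize with independent random signs $\epsilon_i$. Given the data, the sums $\sum_i\epsilon_iF_i^\pi1(T_i>t)$ are partial sums in decreasing order of $T_i$. By Lévy's inequality, the tail probability of their largest absolute value is at most twice that of $|\sum_i\epsilon_iF_i^\pi|$. Bernstein's inequality and a union bound over $\Pi$ then give
$$E\max_\pi\sup_t|(\mathbb P_n-E_p)F^\pi1(T>t)|\le C\{s(D/n)^{1/2}+BD/n\}.$$

Average over the first half of the sample. The error beyond the bias in Lemma 1 is at most $C(\sqrt x+x)$, where $x=B^\kappa D/n$. For $x\le1$ this gives the stated bound after enlarging $C$. For $x>1$ the bound follows from clipping. Both criteria are $1$-Lipschitz in the supremum norm, which gives the regret bound. ∎

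### S4 A reduction for the lower bounds

Treatments now take the values $\pm1$. For $p,\rho\in(0,1]$, let treatment $a_k$ leave an independent hidden *trace* $X_k$. The trace equals $0$, $a_k$ or $-a_k$ with probabilities $1-p$, $p(1+\rho)/2$ and $p(1-\rho)/2$. The two possible laws of $X_k$ have $\Delta_q=p\rho^q$.

Call $f:\{\pm1\}^K\to[-1,1]$ *realizable* if
$$f(\bar a)=E_{\bar a}\,\psi(X_1,\dots,X_K)$$
for some $|\psi|\le1$ and some $p,\rho$ with $Kp\rho^q\le\Lambda$. Write $\mathbf 1$ for the all-ones sequence.

**Lemma 3.** *Let $f$ be realizable, with $f(\mathbf 1)-f(-\mathbf 1)\ge\alpha:=\|f\|_\infty>0$. Let treatments be assigned from a distribution $Q$ that does not depend on the record. There is a class of $2^D$ regimes for which every procedure has worst-case expected regret at least*
$$\frac\alpha{100}\min\Big\{1,\Big(\frac{D}{nE_Qf^2}\Big)^{1/2}\Big\}.$$

*Proof.* Let $Z_1$ be uniform on $\{1,\dots,D\}$. Fix $\sigma\in\{\pm1\}^D$ and $0<u\le1/2$. The state stores $Z_1$ and the traces so far. In the last transition it also draws $Y\in\{\pm1\}$ with conditional mean $u\sigma_{Z_1}\psi(X_1,\dots,X_K)$. This extra draw does not change the likelihood ratio between treatments, so Assumption 2 holds.

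All visits occur at fixed times before $t_0/2$, where we take $t_0=\tau$ for the mean criterion. No further covariates are recorded. The patient fails at $t_0/2$ if $Y=-1$ and survives beyond $\tau$ otherwise. The value is a constant plus $w\,E^\pi Y$, where $w=1/4$ for the mean and $w=1/2$ for the survival probability.

Let $\Pi$ consist of the regimes that assign $\mathbf 1$ or $-\mathbf 1$ in each stratum of $Z_1$. Any estimated regime assigns some sequence $\hat a_z$ in stratum $z$. Its regret is at least
$$\frac{wu}D\sum_z\sigma_z\{f(\sigma_z\mathbf 1)-f(\hat a_z)\}.\tag{7}$$

For $|x|\le1/2$, sign variables with means $x$ and $-x$ have Kullback–Leibler divergence at most $4x^2$. Samples whose parameters differ only in $\sigma_z$ therefore have divergence at most $4nu^2E_Qf^2/D$. Choose
$$u=\min[1/2,\{D/(32nE_Qf^2)\}^{1/2}].$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

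For uniform $\sigma$, it follows that $E\{\sigma_zf(\hat a_z)\}\le\alpha/4$. On the other hand, $E\{\sigma_zf(\sigma_z\mathbf 1)\}\ge\alpha/2$. The average of (7) is thus at least $u\alpha/16$, which proves the lemma. ∎

### S5 Proof of Theorem 2

Take $p=j/K$ and $\rho=(1\wedge\Lambda/j)^{1/q}$, so that $Kp\rho^q\le\Lambda$. Let $N$ be the number of nonzero traces. An integer mean of a binomial variable is also a median (Kaas and Buhrman, 1980). Therefore
$$\alpha:=\rho^j\operatorname{pr}(N\ge j)\ge\rho^j/2 .$$

Put $M=\sum_ka_k$. We first show that $f=\alpha(M/K)^j$ is realizable. Draw $j$ independent uniform indices from $\{1,\dots,K\}$, and let $O$ be the set of those drawn an odd number of times. Then $(M/K)^j=E\prod_{k\in O}a_k$, and $O$ is uniform given its size.

If $N<j$, set $\psi=0$. Otherwise, draw $d$ with the law of $|O|$ and a uniform $d$-subset $O'$ of the nonzero positions. Let $\psi$ be the average of $\rho^{j-d}\prod_{k\in O'}X_k$ over these draws. Then $|\psi|\le1$. Given $N$ and $d$, the set $O'$ is uniform among all $d$-subsets of stages, and each nonzero trace has mean $\rho a_k$. Hence $E_{\bar a}\psi=f(\bar a)$.

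Since $j$ is odd, Lemma 3 applies. It remains to find mechanisms with
$$E_Q(M/K)^{2j}\le(Cj/K)^{\kappa j}.\tag{8}$$

For $\kappa=1$, use fair coins. Comparison with Gaussian moments gives $EM^{2j}\le(2j-1)!!\,K^j\le(jK)^j$.

For $\kappa=2$, take $Q(\bar a)\propto e^{-\beta|M|}$ with $e^{2\beta}=(1-L)/L$. This is a balancing design in the spirit of Efron (1971), and it is implemented sequentially through its conditional probabilities. Changing one treatment changes $|M|$ by at most $2$, so Assumption 4 holds.

The central binomial coefficient is the largest, so $Q(|M|=x)\le2e^{\beta(1-x)}$. Thus $E_Qe^{\beta|M|/2}\le C$. Since $x^{2j}\le(4j/\beta)^{2j}e^{\beta x/2}$ for $x\ge0$, we obtain (8). This proves (3).

For adaptive experiments, omit the covariate. For $\sigma\in\{\pm1\}^K$, let $Y$ have mean
$$f_\sigma(\bar a)=u\alpha(\langle\sigma,\bar a\rangle/K)^j,\qquad 0<u\le1/2.$$
This is realizable by changing the signs of the traces. Let $P_\sigma$ be the law of the whole experiment, and let $P_*$ be its law when $Y$ always has mean zero.

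The divergence from a fair sign to a sign with mean $|x|\le1/2$ is at most $x^2$. The chain rule and the moment bound for fair coins give
$$2^{-K}\sum_\sigma\mathrm{KL}(P_*\,\|\,P_\sigma)\le nu^2\alpha^2(j/K)^j .$$
Choose $u\alpha=\min[\alpha/2,\{(K/j)^j/(8n)\}^{1/2}]$. The average total variation distance between $P_*$ and $P_\sigma$ is then at most $1/4$.

Under $P_*$, the selected sequence $\hat a$ is independent of $\sigma$, so $f_\sigma(\hat a)$ averages to zero. Under $P_\sigma$, it therefore averages to at most $u\alpha/2$. The best sequence attains $u\alpha$. The average regret is at least $u\alpha/8$, which proves the last claim. ∎

### S6 Proofs of the corollaries

*Proof of Corollary 1.* Put $j'=\Lambda+\ell/\log(e+\ell/\Lambda)$. For $y=1+x/\log(e+x)$, we have $y\log y\asymp x$ on $(0,\infty)$. Hence
$$j'\log(j'/\Lambda)\asymp\ell.\tag{9}$$

For the upper bound, take $J=\min(K,\lceil Cj'\rceil)$ with $C$ large. By (9), the first term in Theorem 1 is at most $\varepsilon/4$. The second is at most $\varepsilon/4$ once $n\ge16D(CK/J)^{\kappa J}/\varepsilon^2$. Since $j_\varepsilon\le J\le Cj_\varepsilon$, this gives the upper bound.

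For the lower bound, Theorem 2 with $j=1$ gives $n^*\ge cKD/\varepsilon^2$. For small $\varepsilon_0$, this implies
$$\log(n^*/D)\ge\ell+\log(eK).$$
This suffices if $j_\varepsilon$ is below any fixed constant.

Otherwise, let $j$ be the largest odd integer not exceeding $c'j_\varepsilon$, where $c'$ is small. By (9), the first entry of the minimum in (3) is at least $\sqrt\varepsilon>200\varepsilon$. Also, $cK/j\ge eK/j_\varepsilon$. Hence $n^*\ge D(eK/j_\varepsilon)^j$, with $j\ge c'j_\varepsilon/3$. Averaging the two logarithmic lower bounds completes the proof. ∎

*Proof of Corollary 2.* Take $J=j$ odd, with $j\sim x\log n/\log\log n$. Up to factors $n^{o(1)}$, the two terms in each of Theorems 1 and 2 are
$$n^{-x/q}\qquad\text{and}\qquad n^{\{\kappa x(\gamma-1)-1\}/2}.$$
They agree at $x=q/\{2+q\kappa(\gamma-1)\}$. ∎

### S7 Proof of Theorem 3

We construct a realizable $f$ that separates $\mathbf 1$ from $-\mathbf 1$ by a constant, and a mechanism under which $E_Qf^2$ is extremely small. Write $\lg$ for the base-two logarithm, and put
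$$\beta=1-2L,\qquad\eta=\beta^2/128,\qquad c_2=\lceil4/\eta\rceil .$$

We use the following inequality of Hoeffding (1963). Consider an average of $d$ variables in $[-2,2]$ that are either independent or sampled without replacement from a finite population. It falls below its expectation by at least $\beta/4$ with probability at most $e^{-\eta d}$.

*Step 1: scales and blocks.* Choose an integer $s_1\ge3$, depending only on $L$, such that $s\ge8c_2\lg s$ for all $s\ge s_1$. Define
$$h_i=\Big\lfloor\frac{s_i}{8c_2\lg s_i}\Big\rfloor,\qquad d_i=c_2h_i,\qquad s_{i+1}=s_i+h_i .$$
The $s_i$ are strictly increasing integers, so $s_i\ge i$. Let $N$ be the last index with $s_N\le K/\lg^2K$. For $i\le N$,
$$s_{i+1}\ge s_i\{1+1/(16c_2\lg K)\},$$
and hence $N\le C\lg^2K$.

Take consecutive blocks of stages $I_0,I_1,\dots,I_N$ with sizes
$$m_0=\lfloor K/2\rfloor,\qquad m_i=\lfloor(K/8)(i^{-2}+N^{-1})\rfloor .$$
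Their total size is at most $K$. For large $K$ and $1\le i\le N$,
$$m_i\ge\frac K{8i^2}+\frac K{16N},\qquad h_i\le d_i\le\frac{CK}{\lg^3K}.\tag{10}$$
In particular, $\max_id_i/m_i\to0$.

*Step 2: codes.* Divide $[-1,1]$ into $2^{h_i+1}$ equal intervals, and let $\mathcal G_i$ be the set of their midpoints. Every point of $[-1,1]$ is within $2^{-h_i-1}$ of $\mathcal G_i$.

Choose words $x_v\in\{\pm1\}^{I_i}$, for $v\in\mathcal G_i$, such that $\langle x_v,x_{v'}\rangle\le m_i/2$ whenever $v\ne v'$. Independent uniform words violate this condition with probability at most $4^{h_i+1}e^{-m_i/8}$. By (10), suitable words exist for large $K$.

Say that the treatments in $I_i$ *signal* $v$ if
$$\sum_{k\in I_i}a_k(x_{v,k}-x_{v',k})\ge\beta m_i/4\qquad\text{for all }v'\ne v.$$
For $O\subseteq I_i$, let $\hat v(O,a_O)$ maximize $\sum_{k\in O}a_kx_{v,k}$ over $v\in\mathcal G_i$, with a fixed rule for ties. Let $g_i(\bar a)\in[-1,1]$ be the average of $\hat v(O,a_O)$ over all $d_i$-subsets $O$ of $I_i$.

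Suppose that the block signals $v$. By Hoeffding's inequality without replacement, a uniform $d_i$-subset gives $\hat v\ne v$ with probability at most $2^{h_i+1}e^{-\eta d_i}$. Since $\eta d_i\ge4h_i$ and $h_i\ge1$,
$$|g_i(\bar a)-v|\le2^{h_i+2}e^{-4h_i}\le2^{-h_i-1}.\tag{11}$$

*Step 3: the response.* Define
$$R_0(\bar a)=m_0^{-1}\sum_{k\in I_0}a_k,\qquad R_i=R_{i-1}-2^{-s_i}g_i,\qquad f=R_N/24 .$$
The function $R_i$ depends only on blocks $I_0,\dots,I_i$. For every treatment sequence, $|R_N-R_0|\le2^{1-s_1}\le1/4$. Consequently,
$$\frac1{32}\le\|f\|_\infty\le\frac5{96}<\frac1{16}\le f(\mathbf 1)-f(-\mathbf 1).\tag{12}$$

*Step 4: realizability with $\Lambda=1$.* Use traces with $p=1/K$ and $\rho=1$, so that $Kp\rho^q=1$ for every $q$. Put $d_0=1$. Let $p_i$ be the probability that $I_i$ contains exactly $d_i$ nonzero traces. For $K\ge2$,
$$p_i=\binom{m_i}{d_i}K^{-d_i}(1-K^{-1})^{m_i-d_i}\ge\frac14\Big(\frac{m_i}{Kd_i}\Big)^{d_i}.$$
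Thus $p_0\ge1/12$. For $i\ge1$, (10) gives $Kd_i/m_i\le8i^2d_i\le s_i^3$. Since $d_i\lg s_i\le s_i/8$, we obtain
$$p_i\ge\tfrac14\,2^{-s_i/2}.$$

Set $\Gamma_i=0$ unless $I_i$ contains exactly $d_i$ nonzero traces. In that case, let $\Gamma_0$ be the single nonzero trace in $I_0$, and for $i\ge1$ let $\Gamma_i$ be $\hat v$ applied to the nonzero traces in $I_i$. Given their number, the nonzero positions form a uniform subset. Hence $E_{\bar a}\Gamma_0=p_0R_0$ and $E_{\bar a}\Gamma_i=p_ig_i$.

It follows that
$$\psi=\frac1{24}\Big(\frac{\Gamma_0}{p_0}-\sum_{i=1}^N\frac{2^{-s_i}\Gamma_i}{p_i}\Big)$$
has mean $f(\bar a)$. Moreover,
$$|\psi|\le\frac12+\frac16\sum_{s\ge3}2^{-s/2}<1 .$$
So $f$ is realizable.

*Step 5: the mechanism.* Use fair coins in $I_0$ and in any stages after $I_N$. At the start of block $i\ge1$, let $v_i$ be a point of $\mathcal G_i$ nearest to $2^{s_i}R_{i-1}(\bar A)$. This is a function of earlier treatments. Within the block, independently assign $A_k=x_{v_i,k}$ with probability $1-L$, and the opposite treatment otherwise. Every propensity is $L$, $1/2$ or $1-L$.

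Given the earlier blocks, for $v'\ne v_i$,
$$E\sum_{k\in I_i}A_k(x_{v_i,k}-x_{v',k})=\beta(m_i-\langle x_{v_i},x_{v'}\rangle)\ge\beta m_i/2 .$$
By Hoeffding's inequality, block $i$ fails to signal $v_i$ with probability at most $2^{h_i+1}e^{-\eta m_i}$. Also,
$$Q(|R_0|>2^{-s_1})\le2\exp(-4^{-s_1}m_0/2).$$
By (10) and $N\le C\lg^2K$, the probability that any of these events occurs is at most $\exp(-cK/\lg^2K)$ for large $K$.

Suppose that none occurs. If $|R_{i-1}|\le2^{-s_i}$, then the rounding bound and (11) give
$$|R_i|\le2^{-s_i}\{|2^{s_i}R_{i-1}-v_i|+|v_i-g_i|\}\le2^{-s_i-h_i}=2^{-s_{i+1}} .$$
By induction, $|R_N|\le2^{-s_{N+1}}\le2^{-K/\lg^2K}$. Since $|f|\le1$ everywhere, we conclude that
$$E_Qf^2\le\exp(-cK/\log^2K).$$
By Lemma 3 and (12), the worst-case expected regret is at least $1/3200$ whenever $n\le D\exp(cK/\log^2K)$. ∎
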